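# Election Manipulation on Social Networks: A Dichotomy for Voting Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manipulator buys news articles for or against any candidates and lets them spread through a social network by independent cascades. Castiglioni, Ferraioli, Gatti and Landriani proved that the best increase in the plurality margin is inapproximable, but their reduction concerns a single vote and an exact budget. We determine when hardness survives slack in both.

We fix the number of candidates, count the budget in unary, and consider networks of *small overlap*, where two random voters are unlikely to be reached from a common node. For every continuous objective of the distribution of ballots, we identify, up to an arbitrarily small additive error, the best guarantee achievable in randomized polynomial time with a constant multiple of the budget. Improving on it is NP-hard, even with a polynomially larger budget. The guarantee is described by a finite-dimensional tie-breaking problem with no network in it.

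This gives a dichotomy for all voting rules that depend only on the proportions of the ballots. Scoring rules, Copeland, Kemeny, ranked pairs, Schulze and knockout tournaments are manipulable: if budget $B$ buys a margin of $\Omega(n)$ among $n$ voters, a winning campaign of cost $O(B)$ can be found. Plurality with runoff, instant runoff, Coombs and Bucklin (from three candidates) and maximin (from four) resist: it is NP-hard to distinguish a win by $\Omega(n)$ ballots at cost $n^{0.01}$ from a loss by $\Omega(n)$ ballots at every cost up to $n^{0.99}$. If the overlap is unrestricted, this hardness holds even for plurality.

## 1. Introduction

Social media let an outside agent place political news with a few users and have it carried to many others. Since Bartholdi, Tovey and Trick [1], one hope for protecting elections has been that a successful attack may be too hard to compute. Such protection has little value if it disappears when the attacker accepts a slightly smaller margin or spends somewhat more. We ask which voting rules remain hard to manipulate through social influence when both concessions are allowed.

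### 1.1. Main Related Works

Wilder and Vorobeychik [2] introduced election control under the independent cascade model [3]. They gave constant-factor approximations of the increase in the plurality margin when all messages concern one candidate. Corò et al. [4] obtained such approximations for scoring rules in a threshold model. Related problems under linear opinion dynamics are studied in [5, 6].

Our starting point is the work of Castiglioni, Ferraioli, Gatti and Landriani [7], where each seed may send any number of articles on any candidates. For plurality, they give an approximation algorithm when the budget suffices to convert the most reluctant voter. Otherwise, with three candidates, they exclude every approximation ratio unless P = NP.

Their reduction separates a margin of one from a margin of at most zero. They observe that the theorem leaves open whether hard instances are knife-edge, and they call for a sharper border of manipulability. We show that this border depends on the voting rule. The following example contains the reason.

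**Example 1.** Fifty voters use plurality with runoff, and the manipulator supports $c$. Braces denote indifference.

$$16:\ b\succ\{c,a\}\qquad 7:\ \{c,a\}\succ b\qquad 17:\ c\succ b\succ a\qquad 10:\ a\succ b\succ c$$

Suppose the first group is persuaded to prefer $c$ and the second to prefer $a$. Then $b$ is eliminated, with 16 votes against 17 and 17, and $c$ wins the final by 33 to 17.

Suppose instead that the same fraction $q$ of both groups prefers $c$. Since $b$ beats $c$ by 26 to 24, $c$ needs $a$ in the final. This requires $17-7q\ge16$. But then $c$ receives at most $17+23/7<25$ votes in the final and loses.

### 1.2. Original Contributions

#### 1.2.1. Model and Motivation

We keep the seeding model of [7] and replace the plurality margin by any continuous function of the distribution of ballots. The number of candidates is fixed. In this regime, bribery without a network is polynomial for the standard rules [8].

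Our algorithm assumes small overlap. This allows influencers with very large audiences, but excludes nodes whose expected audience is a large fraction of the electorate. Our main hardness theorem holds under the same restriction.

#### 1.2.2. Complexity Results

Example 1 compares two ways of breaking ties. Under *individual* tie-breaking, each voter is handled separately. Under *common* tie-breaking, all voters draw a tie-breaking ranking from the same lottery. We prove that, on networks of small overlap and up to any fixed additive error, the loss from individual to common tie-breaking is exactly the loss caused by computational limits:

- a constant multiple of the budget suffices to attain the common tie-breaking guarantee in polynomial time (Theorem 2);
- exceeding that guarantee is NP-hard, even with a budget almost linear in the electorate (Theorem 1).

Corollary 1 turns these results into a dichotomy, and Table 1 applies it.

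| Voting rule | Candidates (fixed) | Result |
|---|---|---|
| Plurality with runoff, instant runoff, Coombs, Bucklin | 3 or more | resistant (Prop. 2) |
| Maximin | 4 or more | resistant (Prop. 2) |
| Every scoring rule | any | manipulable† (Prop. 3) |
| Kemeny, ranked pairs, Schulze, knockout | any | manipulable† (Prop. 4) |
| Maximin | 3 | manipulable† (Prop. 4) |
| Copeland | any | manipulable (Prop. 5) |

*Table 1. Networks of small overlap, with the margins of Section 4. "Manipulable" means that if budget $B$ buys a linear margin, a winning campaign of cost $O(B)$ can be found. In rows marked †, that campaign also matches the optimal margin up to $\varepsilon n$.*

Several ideas have precedents. Individual tie-breaking is a fractional possible-winner problem [9], and the comparison with common tie-breaking resembles that between private and public persuasion [10]. Whether a coalition can do best by casting identical ballots is a known theme in manipulation [11], and our argument for Schulze is close to that of Gaspers et al. [12]. Summing random equations to amplify errors comes from the hardness of learning halfspaces [13, 14]. The form of the result, one gap curve that is both attained and optimal, follows Raghavendra [15], although we do not need the Unique Games Conjecture.

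### 1.3. Structure of the Paper

Section 2 defines the model. Section 3 proves the matching bounds and the dichotomy. Section 4 classifies specific rules, and Section 5 concludes.

## 2. Model and Problem Statement

Let $C$ be a set of $m\ge2$ candidates, including the manipulator's candidate $c_0$. The $n$ voters are the nodes of a directed graph $G=(V,E,p)$ with edge probabilities $p$. Each voter $v$ has an injective score function $\pi_v:C\to\mathbb N$.

A *campaign* $x$ gives each node $s$ a message $x_s\in\mathbb Z^C$. The entry $x_s(c)$ counts articles for $c$ if positive, and against $c$ if negative. The *cost* of $x$ is $\sum_{s,c}|x_s(c)|$, and its *seeds* are the nodes with $x_s\neq0$.

### 2.1. Diffusion Model

The *live graph* $H$ contains each edge $e$ independently with probability $p(e)$. Let $R_H(v)$ be the set of nodes with a path to $v$ in $H$, including $v$.

**Definition 1 (Overlap).** The overlap of $G$ is $\kappa=\Pr[R_H(v)\cap R_H(v')\ne\emptyset]$, where $v,v'$ are independent uniform voters.

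If $\chi_s$ is the number of nodes that $s$ reaches, then $\Pr[s\in R_H(v)\cap R_H(v')]=\mathbb E[\chi_s^2]/n^2$. Therefore

$$\max_s\big(\mathbb E[\chi_s]/n\big)^2\ \le\ \kappa\ \le\ \sum_s\mathbb E[\chi_s^2]/n^2. \tag{1}$$

For example, $\kappa=o(1)$ if the average cascade size is bounded and all cascades have size $o(n)$.

### 2.2. Preference Revision

Voter $v$ ranks the candidates by the revised scores $\pi_v+\sum_{s\in R_H(v)}x_s$. As in [7], ties favor the candidate who was initially lower.

Let $\Delta$ be the set of distributions over the $m!$ rankings, called *profiles*, with total variation distance $\operatorname{dist}$. Let $P(x,H)\in\Delta$ be the distribution of the revised rankings, and let $\bar P(x)=\mathbb E_H[P(x,H)]$. For a ranking $\sigma$, let $r_\sigma(c)\in\{0,\dots,m-1\}$ be the number of candidates below $c$.

**Lemma 1.** *Every campaign $x$ satisfies $\mathbb E_H[\operatorname{dist}(P(x,H),\bar P(x))]\le m!\sqrt\kappa$.*

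*Proof.* Fix a ranking, and let $f_v(H)$ indicate that $v$ ends with it. This is a function of $R_H(v)$. The event $R_H(v)=A$ depends only on edges with head in $A$.

Obtain $H'$ from $H$ by resampling the edges with head in $R_H(v)$. Then $H'$ has the law of $H$ and is independent of $R_H(v)$. If $R_H(v')$ is disjoint from $R_H(v)$, then $R_{H'}(v')=R_H(v')$. Hence

$$\operatorname{Cov}(f_v,f_{v'})=\mathbb E\big[f_v(H)\,(f_{v'}(H)-f_{v'}(H'))\big]\le\Pr[R_H(v)\cap R_H(v')\neq\emptyset].$$

Averaging over $v,v'$ shows that each coordinate of $P(x,H)$ has variance at most $\kappa$. ∎

### 2.3. Election Control Problem

**Definition 2 (Election control by seeding with objective $\varphi$).** Fix a continuous $\varphi:\Delta\to\mathbb R$. Given $G$, the scores and a budget $B\ge1$, maximize $\operatorname{val}(x)=\mathbb E_H[\varphi(P(x,H))]$ over campaigns of cost at most $B$. The optimum is $\operatorname{OPT}(B)$.

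Up to scaling by $n$ and subtracting the initial margin, the objective of [7] is the case where $\varphi$ is the plurality share of $c_0$ minus the largest share of a rival.

Every rule that depends only on the profile, and under which $c_0$ can both win and lose, has a continuous *distance margin*. This is the distance to the profiles where $c_0$ loses, minus the distance to those where $c_0$ wins. A value of $\gamma>0$ means that $c_0$ wins and at least $\gamma n$ ballots must change to reverse the result. A value of $-\gamma$ has the symmetric meaning.

### 2.4. Tie-Breaking

A *weak order* $w$ splits $C$ into ordered tiers. A ranking *refines* $w$ if it respects the order of the tiers. We write $w^\sigma$ for the refinement that orders each tier according to $\sigma$.

A *weak profile* $W$ is a distribution over weak orders. Let $W^\sigma$ be the distribution of $w^\sigma$ for $w\sim W$. For a lottery $\mu\in\Delta$, let $W^\mu=\sum_\sigma\mu(\sigma)W^\sigma$.

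**Definition 3 (Individual and common tie-breaking).** $\operatorname{Ind}(W)$ is the set of profiles obtained by splitting the mass of each $w$ arbitrarily among its refinements. Its subset $\operatorname{Com}(W)$ is $\{W^\mu:\mu\in\Delta\}$. Let $\operatorname{ind}(W)$ and $\operatorname{com}(W)$ be the maxima of $\varphi$ on these sets. For $t\le\max\varphi$, define

$$\psi(t)=\min\{\operatorname{com}(W):\ \operatorname{ind}(W)\ge t\}.$$

Both maxima are continuous in $W$, since the tie-breaking choices range over fixed compact sets. Thus the minimum is attained. The function $\psi$ is nondecreasing and depends only on $\varphi$.

## 3. Seeding Complexity

Throughout this section, $m$ and the continuous objective $\varphi$ are fixed.

### 3.1. Inapproximability Results

We use two published results.

- **Håstad [16].** Consider systems of equations modulo 2 with exactly three variables per equation. For every $\eta\in(0,1/4)$, it is NP-hard to distinguish systems in which a $1-\eta$ fraction can be satisfied from those in which at most a $1/2+\eta$ fraction can.
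- **Erdős [17].** A uniformly random subset of $j$ nonzero reals has any given sum with probability at most $\binom{j}{\lfloor j/2\rfloor}2^{-j}\le1/\sqrt j$.

**Theorem 1.** *Fix $t\le\max\varphi$, $\kappa_0>0$, $\beta\in(0,1/2)$, and $\varepsilon>0$ with $\psi(t)+\varepsilon<t-\varepsilon$. It is NP-hard to distinguish*

$$\operatorname{OPT}(n^\beta)\ge t-\varepsilon\qquad\text{from}\qquad\operatorname{OPT}(n^{1-\beta})\le\psi(t)+\varepsilon .$$

*This holds on instances with overlap at most $\kappa_0$, bounded in-degree, all edge probabilities equal to one, no path of two edges, and scores $O(n)$.*

In the reduction, the scores contain offsets that a solution of a linear system cancels. Once the offsets are cancelled, small score differences break each voter's ties individually. Without a solution, the remaining error overrides those differences, and voters who follow the same sources break their ties alike.

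*Proof.* Choose $W$ attaining $\psi(t)$, and $Q\in\operatorname{Ind}(W)$ with $\varphi(Q)\ge t$. Choose $\zeta>0$ so that $\varphi$ changes by at most $\varepsilon$ over distance $\zeta$.

There is a distribution of pairs $(w,\rho)$, with $\rho$ refining $w$, whose marginals are $W$ and $Q$. Approximate it within $\zeta/4$ by the uniform distribution on a fixed list $\mathcal T$ of such pairs. Let $W'$ and $Q'$ be the marginals of $\mathcal T$. Choose a constant $k$ with

$$m^2\big(8m/\sqrt k+e^{-k/128}\big)\le\zeta/4, \tag{2}$$

and take an instance of Håstad's problem with $\eta=\min\{1/8,\ \zeta/(2mk)\}$.

*An integer system.* Let $M=2m+1$. Replace each equation $u_1+u_2+u_3\equiv b\pmod 2$, where $b\in\{0,1\}$, by three integer equations with fresh variables $z,z',z''$:

$$u_1+u_2+u_3+z+z'=M(b+2),\qquad z+z''=M,\qquad z'+z''=M.$$

Call the resulting system $\mathcal S$. In a yes-instance, an assignment with values in $\{0,M\}$ satisfies at least a $1-\eta$ fraction of $\mathcal S$.

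Conversely, if integers satisfy all three equations, then $z=z'$. Since $M$ is odd, the original equation then holds modulo 2. In a no-instance, every integer assignment therefore violates at least a $\frac13(\frac12-\eta)\ge\frac18$ fraction of $\mathcal S$.

*The network.* A *slot* is a pair $(c,i)\in C\times\{1,\dots,k\}$. Create one *source* node for each slot and each variable of $\mathcal S$. Sources have arbitrary scores in $\{0,\dots,m-1\}$.

A *feed* $F$ assigns to each slot an equation of $\mathcal S$ and a bit, on or off. There are $(2|\mathcal S|)^{mk}$ feeds. Let $A_F$ contain, for every slot that is on, that slot's sources for the variables of its equation. Let $b_F(c)\le 3Mk$ be the sum of the right-hand sides in the slots $(c,i)$ that are on.

For each feed $F$ and each entry $(w,\rho)$ of $\mathcal T$, create $D$ *readers*. Each has an edge of probability one from every source in $A_F$. Her scores are

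$$\pi(c)=L\,\ell_w(c)+r_\rho(c)+3Mk-b_F(c),$$

where $\ell_w(c)$ is the number of tiers of $w$ below $c$, and $L=M(n+3k+1)$. These scores are nonnegative and distinct modulo $M$.

Take $\lceil1/\kappa_0\rceil$ disjoint copies of this network, so that the overlap is at most $\kappa_0$. Let $S$ be the total number of sources. Choose $D$ polynomially large, so that $MS\le n^\beta$ and $S+n^{1-\beta}\le\zeta n/4$. All in-degrees are at most $5mk$.

**(Yes-instances.)** Each source in slot $(c,i)$ sends as many articles for $c$ as the value of its variable. The cost is at most $MS\le n^\beta$.

In all but an $mk\eta\le\zeta/2$ fraction of the feeds, every equation is satisfied. A reader of such a feed ends with scores $L\ell_w+r_\rho+3Mk$, and hence with ranking $\rho$. The profile is thus within $3\zeta/4$ of $Q'$ and within $\zeta$ of $Q$. Its value is at least $t-\varepsilon$.

**(No-instances.)** Let $x$ have cost at most $n^{1-\beta}$. Fix one copy of the network, and define

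$$X_F(c)=\sum_{s\in A_F}x_s(c)-b_F(c).$$

A reader who is not a seed ends with scores $L\ell_w+r_\rho+X_F+3Mk$. Coordinates of $X_F$ differ by at most $n+3Mk$, so her tiers keep their order.

Let $\sigma_F$ rank the candidates by $X_F$, with ties broken arbitrarily. Call $F$ *separated* if any two coordinates of $X_F$ differ by at least $m$. In a separated feed, the reader ends with ranking $w^{\sigma_F}$, whatever $\rho$ is.

We show that most feeds are separated. Fix candidates $a\ne a'$, put $y_s=x_s(a)-x_s(a')$, and draw $F$ uniformly. Then

$$X_F(a)-X_F(a')=\sum_{i=1}^k\theta_ie_i+Z.$$

Here $\theta_i\in\{0,1\}$ is the bit of slot $(a,i)$. The integer $e_i$ is the left-hand side minus the right-hand side of that slot's equation, evaluated at the values $y_s$ of the slot's sources. The term $Z$ depends only on the other slots.

The $e_i$ are independent, and each is nonzero with probability at least $1/8$. By Hoeffding's inequality, at least $k/16$ of them are nonzero, except with probability $e^{-k/128}$. Condition on $Z$ and on such values $e_i$. By Erdős's bound, the difference equals any given integer with probability at most $4/\sqrt k$. Summing over the fewer than $2m$ integers in $(-m,m)$ and over all pairs, (2) shows that at most a $\zeta/4$ fraction of the feeds are not separated.

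Let $\mu$ be the law of $\sigma_F$ over a uniform copy and a uniform feed. Every feed carries the same list $\mathcal T$. If all readers ended with $w^{\sigma_F}$, their profile would therefore be exactly $(W')^\mu$. Sources, seeds and readers of non-separated feeds make up at most a $\zeta/2$ fraction of the voters. The actual profile is thus within $\zeta$ of $W^\mu\in\operatorname{Com}(W)$, and its value is at most $\psi(t)+\varepsilon$. ∎

### 3.2. Approximation Results

We use the maximal ergodic inequality [18]. For i.i.d. nonnegative variables $X_i$ of mean $a>0$, and any $\Gamma>0$,

$$\Pr\Big[\sup_{t\ge1}\,(X_1+\dots+X_t)/t>\Gamma a\Big]\le1/\Gamma. \tag{3}$$

**Theorem 2.** *For every $\varepsilon>0$ there are constants $K,\kappa_0>0$ and a randomized algorithm, polynomial in the instance size and in $B$, with the following property. If the overlap is at most $\kappa_0$, then with probability at least $1-2^{-n}$ it returns a campaign $x$ of cost at most $KB$ with*

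$$\operatorname{val}(x)\ \ge\ \psi\big(\operatorname{OPT}(B)-\varepsilon\big)-\varepsilon.$$

A linear program first decides where to spend, without choosing the content of the messages. The main difficulty is then to implement a lottery over rankings. Giving the seeds independent random rankings fails, because a voter adds up the messages she receives. We instead build a constant number of layers such that almost every voter who is reached obeys one layer, and no layer controls many voters.

*Proof.* Let $\Gamma$ be a large integer, and set

$$\eta=1/\Gamma,\quad \kappa_0=\eta^2,\quad \Lambda=16m\Gamma^2,\quad T=\Gamma^2B,\quad K=4m^2\Gamma^2(4m^2\Lambda)^\Gamma .$$

Constants in $O(\cdot)$ depend only on $m$. For a vector $y$, write $y(A)=\sum_{s\in A}y_s$.

**Step 1: sampling.** Draw polynomially many live graphs. A *member* $u$ is a pair consisting of a sampled graph $H$ and a voter $v$. It has a set $R_u=R_H(v)$, scores $\pi_u=\pi_v$, and an initial ranking $\rho_u$. The *mass* of a set of members is its fraction of all members. Let $\hat P(x)$ be the profile of the members under $x$.

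There are at most $(2KB+1)^{nm}$ campaigns of cost at most $KB$. By Hoeffding's inequality, a union bound and (1), the following hold except with probability $2^{-n-1}$:

- $\operatorname{dist}(\hat P(x),\bar P(x))\le\eta$ for all these campaigns;
- for every node $s$, the members with $s\in R_u$ have mass at most $2\eta$.

**Step 2: a linear program.** Let $g_u(\rho)$ be the largest initial score difference among the pairs that $\rho$ and $\rho_u$ order differently. Thus $g_u(\rho_u)=0$, and $g_u(\rho)\ge1$ otherwise.

For each point $Q$ of a fixed finite rational $\eta$-net of $\Delta$, seek $y\in\mathbb R_{\ge0}^V$ and distributions $z_u\in\Delta$, with average $\bar z$, such that

$$y(V)=B,\qquad \sum_\rho z_u(\rho)\,g_u(\rho)\le y(R_u)\ \text{ for all }u,\qquad \operatorname{dist}(\bar z,Q)\le\eta. \tag{4}$$

Let $x^*$ be an optimal campaign of cost at most $B$. The program is feasible for every $Q$ within $\eta$ of $\hat P(x^*)$. Indeed, take $y_s\ge\|x_s^*\|_1$ and concentrate $z_u$ on the revised ranking of $u$. Reversing a pair with score difference $g$ takes at least $g$ articles, so the constraints hold. For this $Q$, every solution satisfies $\operatorname{dist}(\bar z,\hat P(x^*))\le2\eta$.

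We apply the remaining steps to one solution of each feasible program.

**Step 3: drawing seeds.** Draw $s_1,\dots,s_T$ independently, choosing $s$ with probability $y_s/B$. A draw *hits* $u$ if it lies in $R_u$, which has probability $q_u=y(R_u)/B$. Let $N_u(t)$ count the hits among the first $t$ draws.

Call $u$ *missed* if $N_u(T)=0$. Call it *regular* if

$$q_u/\Gamma\ \le\ N_u(t)/t\ \le\ \Gamma q_u\qquad\text{for all }t\le T\text{ with }N_u(t)>0.$$

Missed members, including all those with $q_u=0$, are regular. For $q_u>0$, the upper bound fails with probability at most $\eta$ by (3).

For the lower bound, extend the draws indefinitely. If it fails at a time $t$ with $N_u(t)=j\ge1$, then hit number $j+1$ comes after time $t>j\Gamma/q_u\ge(j+1)\Gamma/(2q_u)$. The waiting times between hits are i.i.d. with mean $1/q_u$, so (3) bounds the probability of this event by $2\eta$.

Define the *loss* of $u$ as $1$ if it is irregular, $1-z_u(\rho_u)$ if it is missed, and $0$ otherwise. By (4), $1-z_u(\rho_u)\le Bq_u$. The expected loss is therefore at most

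$$3\eta+Bq_u(1-q_u)^T\le3\eta+B/T\le4\eta .$$

Repeat the draws until the average loss is at most $8\eta$. Each attempt succeeds with probability at least $1/2$. Linearly many attempts per program make the total failure probability at most $2^{-n-1}$.

**Step 4: layers.** Scan the draws in order. Close a layer whenever the members first hit in it reach mass $\eta$, and close the last layer at $T$. This gives times $0=t_0<t_1<\dots<t_J=T$ with $J\le\Gamma+1$.

A member *belongs to layer $j$* if its first hit lies in $(t_{j-1},t_j]$. One draw hits mass at most $2\eta$, so each layer has mass at most $3\eta$. Define integer vectors

$$y^j_s=\Lambda^{J-j}\,\lceil T/t_j\rceil\cdot\big|\{t\le t_j:s_t=s\}\big| .$$

Since $T/t_j\le\lceil T/t_j\rceil\le2T/t_j$, we have $y^j(V)\le2T\Lambda^{J-j}$.

Let $u$ be a regular member of layer $j$, and put $h_u=y^j(R_u)$. Regularity gives

$$h_u\ \ge\ \Lambda^{J-j}\,Tq_u/\Gamma\ \ge\ \Gamma\, y(R_u). \tag{5}$$

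For $i<j$ we have $y^i(R_u)=0$. For $i>j$, regularity and (5) give $y^i(R_u)\le2\Gamma\Lambda^{J-i}Tq_u\le2\Gamma^2\Lambda^{j-i}h_u$. Hence

$$\sum_{i\neq j}y^i(R_u)\ \le\ \frac{4\Gamma^2}{\Lambda}\,h_u\ =\ \frac{h_u}{4m}. \tag{6}$$

**Step 5: tiers.** A *gap* of $u$ is a difference between two consecutive initial scores. Given a scale $\lambda$, call a regular, non-missed member *ambiguous* if it has a gap in

$$\big(\lambda h_u/(2m),\ 2m\lambda h_u\big].$$

These intervals are disjoint for the $\Gamma$ scales $\lambda=(4m^2)^i$ with $0\le i<\Gamma$. Each member has $m-1$ gaps. We can thus choose one of these scales at which the ambiguous members have mass at most $m\eta$.

Call $u$ *good* if it is regular, not missed and not ambiguous. For good $u$, form a weak order $w_u$ by cutting $\rho_u$ at the gaps larger than $2m\lambda h_u$. For every other member, let $w_u=\rho_u$. Let $W$ be the distribution of the $w_u$.

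If $u$ is good and $\rho$ does not refine $w_u$, then $g_u(\rho)>h_u$. By (4) and (5), $z_u$ gives these rankings total probability at most $\eta$. Now, for every member, move the probability of all non-refining rankings to $\rho_u$. The resulting average lies in $\operatorname{Ind}(W)$. Good members account for at most $\eta$ of the mass moved, irregular and missed members for $8\eta$, and ambiguous members for $m\eta$. Thus

$$\operatorname{dist}(\bar z,\operatorname{Ind}(W))\le(m+9)\eta. \tag{7}$$

**Step 6: messages.** For each of the constantly many tuples of rankings $(\sigma_1,\dots,\sigma_J)$, put on a list the campaign

$$x_s=\lambda\sum_{j=1}^Jy_s^j\,r_{\sigma_j}.$$

Its cost is at most $\lambda m^2\sum_j2T\Lambda^{J-j}\le KB$.

We claim that a good member $u$ of layer $j$ ends with ranking $w_u^{\sigma_j}$. Two candidates in the same tier initially differ by less than $\lambda h_u/2$. Layer $j$ gives the one preferred by $\sigma_j$ an advantage of at least $\lambda h_u$. By (6), the other layers change the difference by less than $\lambda h_u/4$. So the pair follows $\sigma_j$.

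Two candidates in different tiers initially differ by more than $2m\lambda h_u$. All layers together change the difference by at most $(m-1)(1+\frac1{4m})\lambda h_u$. So the pair keeps its order, which proves the claim.

Write $W=W_0+\sum_{j\ge1}W_j$, where $W_j$ is the contribution of the good members of layer $j$. It has mass $\alpha_j\le3\eta$, and $W_0$ contains no ties. Missed members keep their initial rankings. Therefore $\hat P(x)$ is within $(m+8)\eta$ of

$$Y=W_0+\sum_{j=1}^JW_j^{\sigma_j}.$$

Given any lottery $\mu$, draw the $\sigma_j$ independently from $\mu$. Then $\mathbb E[Y]=W^\mu$, and by independence

$$\mathbb E\,\|Y-W^\mu\|_2^2\le\sum_j\alpha_j^2\le3\eta.$$

Some tuple attains this bound. Hence every point of $\operatorname{Com}(W)$ is within $O(\sqrt\eta)$ of $\hat P(x)$ for some listed $x$.

**Step 7: selection.** Write $o(1)$ for errors that tend to zero as $\Gamma\to\infty$, uniformly over instances. The function $\varphi$ is bounded and uniformly continuous. By Lemma 1 and Step 1, $\operatorname{val}(x)=\varphi(\hat P(x))+o(1)$ for every campaign of cost at most $KB$.

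Return the listed campaign with the largest $\varphi(\hat P(x))$, evaluating $\varphi$ within $o(1)$ from a fixed finite table. For the program associated with $x^*$, (7) gives $\operatorname{ind}(W)\ge\operatorname{OPT}(B)-o(1)$. By Step 6, the returned campaign has value at least $\operatorname{com}(W)-o(1)$. For large $\Gamma$ both errors are below $\varepsilon$, and the definition of $\psi$ gives the theorem. ∎

### 3.3. The Dichotomy

**Definition 4.** An objective is *broadcastable* if $\operatorname{ind}(W)>0$ implies $\operatorname{com}(W)>0$ for every $W$. It is *resistant* if some $W$ has $\operatorname{ind}(W)>0>\operatorname{com}(W)$.

**Corollary 1.** *Fix $m$ and a continuous $\varphi$.*

1. *Suppose $\varphi$ is broadcastable. For every $\gamma>0$ there are $\gamma',K,\kappa_0>0$ such that, if the overlap is at most $\kappa_0$ and $\operatorname{OPT}(B)\ge\gamma$, the algorithm of Theorem 2 finds a campaign of cost at most $KB$ and value at least $\gamma'$. This campaign makes $\varphi$ positive with probability at least $1-\gamma$.*
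2. *Otherwise there is $\gamma>0$ such that, for all $\gamma'\in(0,\gamma)$, $\kappa_0>0$ and $\beta\in(0,1/2)$, it is NP-hard to distinguish $\operatorname{OPT}(n^\beta)\ge\gamma$ from $\operatorname{OPT}(n^{1-\beta})\le\gamma'$ on networks of overlap at most $\kappa_0$. If $\varphi$ is resistant, $\gamma$ can be chosen so that this also holds with $\gamma'=-\gamma$.*

*Proof.* For part 1, we may assume $\gamma\le\max\varphi$. The minimum defining $\psi(\gamma/2)$ is attained, so it is positive. Apply Theorem 2 with $\gamma'=\psi(\gamma/2)/2$ and $\varepsilon=\min\{\gamma/2,\gamma'\}$. After decreasing $\kappa_0$, Lemma 1 and uniform continuity give the probability bound.

For part 2, take $W$ with $t=\operatorname{ind}(W)>0\ge\operatorname{com}(W)$. Then $\psi(t)\le0$, and Theorem 1 with small $\varepsilon$ gives the claim for $\gamma=t/2$. In the resistant case, choose $W$ with $\operatorname{com}(W)<0$ and take $\gamma=\varepsilon=\frac12\min\{t,-\operatorname{com}(W)\}$. ∎

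### 3.4. Seeding Complexity with Large Overlap

Plurality is broadcastable (Proposition 3). The next result therefore shows that the overlap assumption cannot be removed from Theorem 2 unless NP ⊆ BPP.

We reduce from Vertex-Cover. For some $\xi\in(0,1)$, given an integer $k$ and an $N$-vertex graph of maximum degree three, it is NP-hard to distinguish a minimum cover of size at most $k$ from one of size at least $k+\xi N$ [19].

**Proposition 1.** *Consider the plurality margin with three candidates, on networks with edge probabilities one and unrestricted overlap. There is $\gamma>0$ such that, for every $\beta\in(0,1/2)$, it is NP-hard to distinguish $\operatorname{OPT}(n^\beta)\ge\gamma$ from $\operatorname{OPT}(n^{1-\beta})\le-\gamma$.*

*Proof.* Let the graph have $f\le3N/2$ edges, and assume $1\le k\le N$. Create one source per vertex. A *block with threshold $\theta$* consists of $D$ voters with scores $(0,2n,2n+\theta)$ for $(c_0,c_1,c_2)$. Such a voter switches from $c_2$ to $c_1$ exactly when the messages she receives favor $c_1$ over $c_2$ by at least $\theta$. Create:

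- for each edge, a block with threshold $1$ that hears its two endpoints;
- for each vertex, a block with threshold $k$ that hears all other sources;
- $5N$ blocks with threshold $k$ and $5N$ with threshold $k+1$, all hearing every source.

Put $Z=6N+f-k$. Add isolated voters so that, when exactly $Z$ blocks switch, $c_1$ and $c_2$ tie and $c_0$ leads them by $\lfloor\xi ND/2\rfloor$. These voters and the sources have gaps larger than $n$, so they never change their votes. We have $n=\Theta(ND)$. Take $D$ polynomially large, so that $k\le n^\beta$.

If a cover of size $k$ exists, send one article for $c_1$ from each of its vertices. Exactly $Z$ blocks switch.

Now suppose every cover has size at least $k+\xi N$. Disregard the at most $n^{1-\beta}$ seeded block voters, who influence nobody else. Let $y_i=x_i(c_1)-x_i(c_2)$ for each source $i$.

- If $\sum_i y_i<k$, at most $5N/2$ blocks switch, whereas $Z\ge5N$.
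- If $\sum_i y_i>k$, at least $10N$ blocks switch, whereas $Z\le15N/2$.
- If $\sum_i y_i=k$, let $U=\{i:y_i>0\}$. The blocks of the vertices in $U$ and of the edges not covered by $U$ do not switch. There are at least $k+\xi N$ of them, since adding one endpoint of each uncovered edge to $U$ gives a cover. So at most $Z-\xi N$ blocks switch.

In every case the count differs from $Z$ by at least $\xi N$. Some rival then leads $c_0$ by at least $\xi ND/2-n^{1-\beta}=\Omega(n)$. ∎

## 4. Voting Rule Complexity

### 4.1. Resistant Rules

*Plurality with runoff* holds a majority final between the two candidates with the most first places. *Instant runoff* repeatedly eliminates the candidate with the fewest first places, and *Coombs* the one with the most last places. *Bucklin* finds the least $j$ such that some candidate is in the top $j$ of a majority, and elects the candidate most often in the top $j$.

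Let $P[a,b]$ be the fraction of voters preferring $a$ to $b$, minus the fraction preferring $b$ to $a$. *Maximin* elects the candidate $a$ that maximizes $\min_{b\ne a}P[a,b]$.

**Proposition 2.** *The distance margin is resistant for plurality with runoff, instant runoff, Coombs and Bucklin when $m\ge3$, and for maximin when $m\ge4$.*

*Proof.* Write $c=c_0$. For each rule we give a weak profile $W$. The individual win rests on strict inequalities. Under common tie-breaking, even the weak inequalities necessary for a win fail. Both conclusions persist under small perturbations, so compactness gives $\operatorname{ind}(W)>0>\operatorname{com}(W)$. Additional candidates are placed at the bottom of every ballot in a fixed order.

*Runoff and instant runoff.* Use Example 1.

*Coombs.* Use

$$18:\ \{c,a\}\succ b\qquad 6:\ b\succ\{c,a\}\qquad 17:\ b\succ c\succ a\qquad 9:\ a\succ b\succ c .$$

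Let the first group prefer $c$ and the second prefer $a$. The last-place counts of $b,a,c$ are $18,17,15$, and $c$ then beats $a$ by 35 to 15.

Under a lottery that puts $c$ above $a$ with probability $q$, candidate $b$ beats $c$ by 32 to 18. So $b$ must be eliminated before $a$, which requires $17+6q\le18$. Then $c$ gets $17+24q\le21$ votes against $a$ and loses.

*Bucklin.* Use

$$3:\ \{a,b\}\succ c\qquad 5:\ c\succ\{a,b\}\qquad 12:\ a\succ b\succ c\qquad 12:\ a\succ c\succ b\qquad 18:\ b\succ c\succ a .$$

Let the first group prefer $b$ and the second prefer $a$. Nobody has more than 24 first places. The top-two counts of $c,a,b$ are $35,32,33$, so $c$ wins.

Under a lottery that puts $a$ above $b$ with probability $q$, denying $a$ a first-place majority requires $24+3q\le25$. The top-two count of $b$ is then $38-5q>35$, so $c$ loses.

*Maximin.* Order three rivals, with probability $1/3$ each, as

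$$\{a_1,a_2\}\succ a_3,\qquad \{a_2,a_3\}\succ a_1,\qquad \{a_3,a_1\}\succ a_2 .$$

Independently, put $c$ above them with probability $2/5$ and below them otherwise. The maximin score of $c$ is $-1/5$. Individual tie-breaking can make $P[a_1,a_2]=P[a_2,a_3]=P[a_3,a_1]=1/3$. Every rival then has score $-1/3$, and $c$ wins.

For $c$ even to tie, every rival must lose to another rival by at least $1/5$. These defeats form a 3-cycle with total margin at least $3/5$. However, $W^\mu[a_i,a_j]=\mu[a_i,a_j]/3$, and a ranking agrees with at most two arcs of a 3-cycle. Under common tie-breaking the total is thus at most $1/3$. ∎

### 4.2. Manipulable Rules

A *scoring rule* awards nonincreasing points to the positions of a ranking. Its margin is the average score of $c_0$ minus the largest average score of a rival.

**Proposition 3.** *If $\varphi$ depends only on the candidates' scores under a fixed scoring rule, then $\operatorname{ind}(W)=\operatorname{com}(W)$ for every $W$.*

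*Proof.* The score vectors of $\operatorname{Com}(W)$ form a polytope. Take any weights $\omega\in\mathbb R^C$, and let $\sigma$ sort the candidates by decreasing weight. By the rearrangement inequality within each tier, $W^\sigma$ maximizes $\sum_c\omega_c\operatorname{score}(c)$ over $\operatorname{Ind}(W)$. Hence no hyperplane separates a score vector of $\operatorname{Ind}(W)$ from the polytope. ∎

Thus $\psi(t)\ge t$, and Theorem 2 attains $\operatorname{OPT}(B)-2\varepsilon$ on networks of small overlap. This includes the plurality instances with unconvertible voters from [7], whenever their overlap is small. It is consistent with their inapproximability theorem, since the guarantee is additive and uses extra budget.

We next define margins for pairwise rules. The *strength* of a path of candidates is the least margin $P[a,b]$ along it.

- **Kemeny.** Let $A(\sigma)=\sum_{a\succ_\sigma b}P[a,b]$. The margin is the best value of $A$ with $c_0$ first, minus the best value with another candidate first.
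- **Ranked pairs.** Let $f_\sigma(a,b)$ be the largest strength of a path from $a$ to $b$ that descends in $\sigma$. The margin is the maximum, over $\sigma$ with $c_0$ first, of $\min_{a\succ_\sigma b}\big(f_\sigma(a,b)-P[b,a]\big)$. This is the slack in the characterization of Zavist and Tideman [20].
- **Knockout.** For a fixed bracket, take the least margin of a match winner, and maximize over the outcomes of the bracket won by $c_0$.
- **Schulze.** Let $f(a,b)$ be the largest strength of any path from $a$ to $b$. The margin is $\min_{b\ne c_0}\big(f(c_0,b)-f(b,c_0)\big)$.
- **Maximin.** Take the maximin score of $c_0$ minus the largest maximin score of a rival.
- **Copeland.** Take the least margin of an arc, and maximize over the tournaments in which $c_0$ alone has the most wins.

In each case a positive margin implies that $c_0$ wins. The converse holds outside the finitely many hyperplanes on which ties occur.

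**Proposition 4.** *For Kemeny, ranked pairs, knockout and Schulze with any $m$, and for maximin with $m=3$, we have $\operatorname{com}(W)=\operatorname{ind}(W)$ whenever $\operatorname{ind}(W)>0$.*

*Proof.* Let $P\in\operatorname{Ind}(W)$ have margin $\gamma>0$. For every ranking $\sigma$,

$$W^\sigma[a,b]\ge P[a,b]\qquad\text{whenever }a\succ_\sigma b. \tag{8}$$

*Kemeny, ranked pairs and knockout.* For the first two, let $\sigma$ be the maximizing ranking with $c_0$ first. By (8), passing from $P$ to $W^\sigma$ decreases no difference $A(\sigma)-A(\sigma')$ and no difference $f_\sigma(a,b)-P[b,a]$. For knockout, the matches of the maximizing outcome form a tree directed away from $c_0$. Choose $\sigma$ extending this tree and apply (8).

*Maximin.* With rivals $a$ and $b$, (8) shows that some lottery over the two rankings with $c_0$ first reproduces $P[a,b]$. It weakly increases both pairwise margins of $c_0$, so the maximin margin does not decrease.

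*Schulze.* Put $\tau(b)=f(b,c_0)$ in $P$, and $\tau(c_0)=\infty$. A strongest path from $c_0$ to $b$ has strength at least $\tau(b)+\gamma$. Every candidate $a$ on it has $\tau(a)\ge\tau(b)$, since $a$ can reach $c_0$ through $b$.

Build $\sigma$ starting from $c_0$. At each step, take an unlisted candidate with the largest $\tau$, and list the first unlisted candidate on a strongest path to it from $c_0$. The resulting order has nonincreasing $\tau$. Moreover, each $b\ne c_0$ has an earlier candidate $a$ with $P[a,b]\ge\tau(b)+\gamma$. By (8), these arcs give $f(c_0,b)\ge\tau(b)+\gamma$ in $W^\sigma$.

The set $U=\{a:\tau(a)>\tau(b)\}$ is a prefix of $\sigma$ that contains $c_0$ but not $b$. Every arc entering $U$ has margin at most $\tau(b)$ in $P$, since otherwise its tail would belong to $U$. By (8), these margins do not increase in $W^\sigma$. Thus $f(b,c_0)\le\tau(b)$ in $W^\sigma$, and the Schulze margin is at least $\gamma$. ∎

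For Copeland, the winning tournament may contain cycles that no lottery reproduces. We reproduce the numbers of wins instead.

**Proposition 5.** *The Copeland margin is broadcastable for every $m$.*

*Proof.* Let $P\in\operatorname{Ind}(W)$ have positive margin, so that it has no pairwise ties. Let $\alpha_{ab}$ be the mass of the weak orders that tie $a$ and $b$. Let $\delta_{ab}$ be the margin of $a$ over $b$ contributed by the other weak orders. Then

$$W^\mu[a,b]=\delta_{ab}+\alpha_{ab}\,\mu[a,b],\qquad |P[a,b]-\delta_{ab}|\le\alpha_{ab}.$$

Call a pair *free* if $|\delta_{ab}|<\alpha_{ab}$. Under any lottery with full support, a pair that is not free has the same strict winner as in $P$. In a free pair, $a$ beats $b$ exactly when $\mu[a,b]>t_{ab}$, where $t_{ab}=-\delta_{ab}/\alpha_{ab}\in(-1,1)$.

Give the arc $a\to b$ the cost $\operatorname{artanh}t_{ab}$. Reversing an arc negates its cost. Among the orientations of the free pairs that give each candidate as many wins as $P$ does on those pairs, choose one of minimum cost.

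Reversing a directed cycle preserves the numbers of wins, so every directed cycle has cost at most zero. The largest cost $p_a$ of a walk starting at $a$, possibly empty, is therefore finite. It satisfies $p_a-p_b\ge\operatorname{artanh}t_{ab}$ on every chosen arc.

Let $\mu$ rank the candidates in increasing order of independent exponential variables with rates $e^{2p_a}$. This Plackett–Luce lottery has full support, and on every chosen arc

$$\mu[a,b]=\tanh(p_a-p_b)\ge t_{ab}.$$

Moving a little probability between two rankings that differ by an adjacent swap of $a$ and $b$ raises $\mu[a,b]$ and affects no other pair. We can thus make all these inequalities strict while keeping full support. Then $W^\mu$ has no pairwise ties and gives each candidate the same number of wins as $P$. Its margin is positive. ∎

## 5. Conclusions and Future Work

With a fixed number of candidates and small overlap, worst-case hardness keeps a manipulator from securing a linear margin exactly when some weak profile can be won by individual tie-breaking but not by a common lottery. For plurality, the hardness found in [7] disappears on these networks once additive error and a constant budget factor are allowed. Adding a runoff round restores it, with a linear gap and against a polynomially larger budget.

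The results have limits. For a Lipschitz objective, our budget factor is $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$, and we have not tried to reduce it. The lower bounds are worst-case and use voters whose larger score gaps exceed the budget. We do not classify voting rules on networks of large overlap, where Proposition 1 shows that the border is different. It is also open whether a similar criterion governs edge removal and edge addition, or elections with a growing number of candidates.

## References

[1] J. Bartholdi, C. Tovey, M. Trick. The computational difficulty of manipulating an election. *Social Choice and Welfare* 6, 1989.

[2] B. Wilder, Y. Vorobeychik. Controlling elections through social influence. AAMAS 2018. arXiv:1711.08615.

[3] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003.

[4] F. Corò, E. Cruciani, G. D'Angelo, S. Ponziani. Exploiting social influence to control elections based on scoring rules. IJCAI 2019. arXiv:1902.07454.

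[5] A. Saha, X. Ke, A. Khan, L. Lakshmanan. Voting-based opinion maximization. ICDE 2023.

[6] S. Haddadan, C. Xin, J. Gao. Coalitional rank manipulation under linear social influence: complexity and approximation. arXiv:2612.04355, 2026.

[7] M. Castiglioni, D. Ferraioli, N. Gatti, G. Landriani. Election manipulation on social networks: seeding, edge removal, edge addition. *JAIR* 71, 2021. arXiv:1911.06198.

[8] D. Knop, M. Koutecký, M. Mnich. Voting and bribing in single-exponential time. arXiv:1812.01852.

[9] L. Xia, V. Conitzer. Determining possible and necessary winners given partial orders. *JAIR* 41, 2011.

[10] M. Castiglioni, A. Celli, N. Gatti. Persuading voters: it's easy to whisper, it's hard to speak loud. AAAI 2020.

[11] V. Conitzer, T. Sandholm, J. Lang. When are elections with few candidates hard to manipulate? *JACM* 54, 2007.

[12] S. Gaspers, T. Kalinowski, N. Narodytska, T. Walsh. Coalitional manipulation for Schulze's rule. AAMAS 2013.

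[13] V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Computing* 39, 2009.

[14] V. Feldman, P. Gopalan, S. Khot, A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Computing* 39, 2009.

[15] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC 2008.

[16] J. Håstad. Some optimal inapproximability results. *JACM* 48, 2001.

[17] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS* 51, 1945.

[18] R. Durrett. *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.

[19] P. Berman, M. Karpinski. On some tighter inapproximability results. ICALP 1999.

[20] T. Zavist, N. Tideman. Complete independence of clones in the ranked pairs rule. *Social Choice and Welfare* 6, 1989.
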